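\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Optimal Leakage Ratio Exponent of Multi-Message Leaky Private Information Retrieval, up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao, Huang, Tian, and Sprintson showed that one of $K$ messages can be retrieved at a fixed download cost with a pure differential privacy parameter (the leakage ratio exponent) of $O(\log K)$. We sharpen this to a two-sided law for retrieving any fixed number $P$ of messages from $N\ge2$ non-colluding replicated servers, with privacy required between every two demands. For fixed $N$, $P$, and download cost $1<D<N/(N-1)$, the least exponent over all single-round zero-error codes, linear or not, is $\mu\log K+O(1)$, where $\mu$ is an explicit step function of $D$. For $N\ge3$ the steps are integers. For $N=2$ they are $1,\frac43,\frac94,\frac{12}5,\ldots$. When $P$ divides both $K$ and $N-1$, we also determine the tradeoff exactly at every leakage level: it is the formula of Zhao et al.\ with $K/P$ in place of $K$.
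\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{Chor}, $N$ servers hold the same $K$ messages, and a user fetches one of them without letting any single server learn which. Sun and Jafar \cite{SJ} found the minimum download cost, and Tian, Sun, and Chen \cite{TSC} attained it with a short code, known as the TSC code. Banawan and Ulukus \cite{BU} studied the retrieval of $P$ messages at once and found the minimum cost when $K\le2P$ or $P\mid K$. Wang, Heidarzadeh, and Sprintson \cite{WHS1,WHS2} gave short multi-message codes for $P\mid N-1$.

Leaky PIR (L-PIR), due to Samy et al.\ \cite{Samy1,Samy2}, lets the probability of a query vary with the demand by a factor of at most $e^\epsilon$. For $P=1$, Zhao et al.\ \cite{Zhao} optimized the key distribution of the TSC code and showed that $\epsilon\le\log K+O(1)$ suffices at a fixed download cost. Their optimality statement is confined to the TSC family, and they name multi-message retrieval as a further direction. The general converse of \cite{Samy2} does not force $\epsilon$ to grow with $K$. Later papers treat side information \cite{HB}, graph-based storage \cite{SK}, and multiple messages \cite{LMPIR}. In the security literature, Toledo et al.\ \cite{TDG} obtained differentially private retrieval from dummy requests and sparse query vectors. Patel et al.\ \cite{PPY} proved logarithmic lower bounds on $\epsilon$ in a different model, where the cost is the number of uncoded records accessed.

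In this work, we determine the optimal exponent up to an additive constant as $K\to\infty$, for all fixed $N\ge2$, $P\ge1$, and $1<D<N/(N-1)$ (Theorem~\ref{thm:order}). The result covers all single-round zero-error codes, with privacy required between every two demands. Running the code of \cite{Zhao} once per message guarantees $P\log K+O(1)$. The optimal coefficient of $\log K$ is smaller for every $P\ge2$, it jumps as $D$ decreases, and with two servers it can be fractional. We also find the exact tradeoff when $P$ divides $K$ and $N-1$, and in some further cases (Theorem~\ref{thm:exact}). The text of \cite{LMPIR} was not available to us. We therefore claim no priority for the multi-message formulation, or for the achievability part of Theorem~\ref{thm:exact} when $P\mid N-1$, where an overlap is most likely.

\section{Preliminaries}
\subsection{The Multi-Message PIR Coding Problem}
Write $[i:j]=\{i,\ldots,j\}$, $W_S=(W_k)_{k\in S}$, and $y_+=\max\{y,0\}$. Each of $N\ge2$ non-colluding servers stores $W_1,\ldots,W_K$, which are independent and uniform on $\mathcal X^L$ for a finite alphabet $\mathcal X$. Entropies are in base $|\mathcal X|$, and $\log$ is the natural logarithm.

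A \emph{demand} is a set $\theta\subseteq[1:K]$ of size $P$. The user computes queries $Q_1^{[\theta]},\ldots,Q_N^{[\theta]}$ from $\theta$ and a discrete random key that is independent of the messages. On query $q$, server $n$ returns $A_n^{(q)}$, a function of the messages consisting of $\ell_n^{(q)}$ symbols of $\mathcal X$. The user must recover $W_\theta$ without error. The download cost is
\begin{equation}
\max_\theta\ \frac1{PL}\,\E\sum_{n=1}^N\ell_n^{(Q_n^{[\theta]})}.
\end{equation}
We say that $(q_1,\ldots,q_N)$ \emph{serves} $\theta$ if this tuple of queries has positive probability under $\theta$. In that case $W_\theta$ is a function of $A_1^{(q_1)},\ldots,A_N^{(q_N)}$.

\subsection{The Differential Privacy Requirement}
\begin{definition}
For $0\le\epsilon<\infty$, a code is $\epsilon$-private if
$\Pb(Q_n^{[\theta]}=q)\le e^\epsilon\,\Pb(Q_n^{[\theta']}=q)$
for all $n$, all $q$, and all demands $\theta,\theta'$.
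\end{definition}
Since an answer is determined by the query and the messages, for $P=1$ this is the requirement of \cite{Samy2,Zhao}. Let $\Qc_n$ be the set of queries that server $n$ receives with positive probability, and put $p_n(q)=\min_\theta\Pb(Q_n^{[\theta]}=q)$. Then
\begin{equation}\label{eq:dp}
0<p_n(q)\le\Pb(Q_n^{[\theta]}=q)\le e^\epsilon p_n(q)\qquad\text{for all }q\in\Qc_n\text{ and all }\theta .
\end{equation}
Let $D^*(\epsilon)$ be the infimum of the download costs of $\epsilon$-private codes. Let $\epsilon^*(D)$ be the infimum of the $\epsilon$ for which some $\epsilon$-private code has cost at most $D$. In both, $L$ and $\mathcal X$ are unrestricted.

\section{The Base PIR Codes}
\subsection{Open Requests and Masked Retrievals}
An \emph{open request} names a set $E\subseteq[1:K]$, and the server returns $W_E$.

A \emph{masked retrieval} of $W_k$ from $N'\ge2$ servers is the TSC code with a uniform key \cite{TSC}; for $N'=2$ it is the scheme of \cite{Chor}. Let $\mathcal X=\mathbb F_2$ and $(N'-1)\mid L$. Cut each $W_j$ into blocks $W_j[1],\ldots,W_j[N'-1]$, and set $W_j[0]=0$. The user draws $f$ uniformly from $\mathbb Z_{N'}^K$ and sends the $i$-th server the vector $f$ with $i$ added to coordinate $k$. A server that receives $f'$ returns $\sum_jW_j[f'_j]$. Exactly one of the $N'$ vectors has a zero in coordinate $k$, and subtracting its answer from the others gives $W_k$. The download is $LN'/(N'-1)$ symbols. Each server sees a uniform vector, whatever $k$ is.

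It follows that $\epsilon^*(D)=0$ for $D\ge N/(N-1)$.

\subsection{The Layered L-PIR Code}
For real $r\ge1$, define
\begin{equation}\label{eq:Dr}
\rho=\frac{e^\epsilon}{e^\epsilon+N-1},\qquad D_r(\epsilon)=1+\frac{1-\rho^{\,r-1}}{N-1}.
\end{equation}
For $P=1$, Zhao et al.\ \cite{Zhao} give a TSC key of Hamming weight $j$ a probability proportional to $e^{-j\epsilon}$. The resulting cost is $D_K(\epsilon)$. They deduce that $\epsilon^*(D)\le\log(K-1)+\log\frac{N-1}\alpha$, where $\alpha=(D-1)(N-1)$.

\section{Main Result}
\begin{theorem}\label{thm:order}
Fix $N\ge2$, $P\ge1$, and $1<D<N/(N-1)$. Put
\[
\alpha=(D-1)(N-1),\qquad v=\lfloor P(1-\alpha)\rfloor+1,\qquad s=\lceil v/N\rceil .
\]
As $K\to\infty$,
\begin{equation}
\epsilon^*(D)=\mu\log K+O(1),\qquad
\mu=\begin{cases}s,&N\ge3,\\[2pt]\dfrac{v(s+1)}{v+1},&N=2,\end{cases}
\end{equation}
where the implied constant depends only on $N$, $P$, and $D$.
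\end{theorem}

As $D$ decreases, $v$ runs through $1,\ldots,P$; Table~\ref{tab:mu} lists the first values of $\mu$. In particular, $\log K+O(1)$ suffices at every fixed $D>1$ exactly when $P=1$, or $N\ge3$ and $P\le N$.

\begin{table}[h]
\caption{The coefficient $\mu$ of $\log K$}\label{tab:mu}
\centering
\begin{tabular}{|c|ccccccc|}\hline
$v$&1&2&3&4&5&6&7\\\hline
$N=2$&1&4/3&9/4&12/5&10/3&24/7&35/8\\
$N=3$&1&1&1&2&2&2&3\\
$N=4$&1&1&1&1&2&2&2\\\hline
\end{tabular}
\end{table}

The parameters have an operational meaning. To get below cost $D$, the user requests $v$ messages openly, at most $s$ from each server. Privacy then requires occasional decoy requests. With $N\ge3$, two other servers can perform the real retrieval while one answers a decoy. With $N=2$, the other server must supply all $v$ messages, and its query needs decoys in turn. This second round of decoys adds $(v-s)/(v+1)$ to $\mu$.

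\begin{theorem}\label{thm:exact}
Let $N\ge2$, $K\ge P\ge1$, and $\epsilon\ge0$.
\begin{enumerate}
\item[(a)] $D^*(\epsilon)\ge D_{\lfloor K/P\rfloor}(\epsilon)$.
\item[(b)] Suppose $N>P$, and let $b$ be the remainder of $N-1$ modulo $P$. If
\begin{equation}\label{eq:cond}
(e^\epsilon+N-1)^{1/P}-e^{\epsilon/P}\ge b^{1/P},
\end{equation}
then an $\epsilon$-private linear code with $L=N-1$ has cost $D_{K/P}(\epsilon)$. If moreover $P\mid K$, then $D^*(\epsilon)=D_{K/P}(\epsilon)$.
\item[(c)] If $P\mid N-1$, then \eqref{eq:cond} holds for every $\epsilon$. In this case, for fixed $N$, $P$, and $1<D<N/(N-1)$,
\[
\epsilon^*(D)=\log\frac KP+\log\frac{N-1}{-\log(1-\alpha)}+O(1/K).
\]
\end{enumerate}
\end{theorem}
At $P=1$ the cost in (b) is that of \cite[Theorem~2]{Zhao}. At $\epsilon=0$ and $P\mid K$ it is the optimal cost found in \cite{BU}.

\section{Proof of Theorem \ref{thm:order}}
Throughout this section, constants depend only on $N,P,D$, and downloads are counted in units of $L$ symbols. Put
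\begin{equation}\label{eq:sigma}
\sigma=\frac{P(1-\alpha)}N=P-\frac{N-1}N\,PD .
\end{equation}
Then $0<N\sigma<P$, $v=\lfloor N\sigma\rfloor+1\le P$, and $s=\lfloor\sigma\rfloor+1$.

Both constructions use the following \emph{regular pattern}. Fix integers $s_1,\ldots,s_N\in[0:s]$ with sum $v$. For each demand $\theta$, fix disjoint sets $E_n\subseteq\theta$ with $|E_n|=s_n$, and let $\theta_0$ be their union. The user requests $E_n$ openly from server $n$. The other $P-v$ messages are obtained by independent masked retrievals from all $N$ servers. The download is
\[
v+\frac{N(P-v)}{N-1}=PD-\Delta,\qquad\Delta=\frac{v-N\sigma}{N-1}\in(0,1].
\]
The slack $\Delta$ pays for dummy requests, a device also used in \cite{TDG}.

\subsection{A Code for $N\ge3$}
Let $L=N-1$ and $\delta=\Delta/(3P)$. With probability $1-\delta$, use the regular pattern. Otherwise, send a \emph{decoy} to a uniformly chosen server $n$. The decoy consists of a uniform $s_n$-subset of $[1:K]$ and $P-v$ uniform vectors in $\mathbb Z_N^K$, all independent. Obtain all $P$ messages by independent masked retrievals from the two lowest-indexed other servers, and ask nothing of the rest. This pattern downloads at most $P+2P$, so the expected download is at most $PD-\Delta+3P\delta=PD$.

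At server $n$, let $c_\theta$ be the law of the query in the regular pattern, $w$ its law in the second pattern, and $d$ the law of its decoy. Then $w$ does not depend on $\theta$, $w\ge d/N$, and $c_\theta\le\binom K{s_n}d$. Hence
\[
\delta w(q)\le\Pb(Q_n^{[\theta]}=q)\le(NK^s+\delta)\,w(q).
\]
The code is thus $\epsilon$-private with $e^\epsilon=1+NK^s/\delta=O(K^s)$.

\subsection{A Code for $N=2$}
Let $L=1$, $B=\max\{v,\lceil K^{(v-s)/(v+1)}\rceil\}$, and $\delta=\Delta/(4(B+P))$. The user chooses one of three patterns.
\begin{enumerate}
\item With probability $1-2\delta$, use the regular pattern.
\item With probability $\delta$, obtain the messages in $\theta\setminus\theta_0$ by masked retrievals. A uniformly chosen server $n$ also gets an open request for a uniform $s_n$-set. The other server also gets an open request for a uniform $B$-set containing $\theta_0$, and $v$ further independent uniform vectors, whose answers are discarded.
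\item With probability $\delta$, obtain all $P$ messages by masked retrievals. Each server also gets an open request for a uniform $B$-set.
\end{enumerate}
Every pattern recovers $W_\theta$. The last two download at most $2(B+P)$ each, so the expected download is at most $PD-\Delta+4\delta(B+P)=PD$.

A query is a set together with a list of $P-v$ or $P$ binary vectors. Given the set and the length of the list, the vectors are independent and uniform. It is therefore enough to compare the probabilities of each pair (set, length) under different demands.

For length $P-v$, the set has size $s_n$, and each such pair has probability between $\delta/\big(2\binom K{s_n}\big)$ and $1$. The ratio is at most $2K^s/\delta=O(K^sB)$. For length $P$, the set has size $B$, and each such pair has probability between $\delta/\binom KB$ and $\delta/\binom KB+\delta/\binom{K-v}{B-v}$. The ratio is at most
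\[
1+\binom Kv\Big/\binom Bv\le1+(vK/B)^v .
\]
By the choice of $B$, both ratios are $O(K^{v(s+1)/(v+1)})$.

\subsection{The Information Profile of a Query}
We turn to the converse, and fix any $\epsilon$-private code of cost at most $D$. Regard the sets $\Qc_n$ as disjoint. For a query $q$ with answer $A$, define
\[
h(q)=\frac{H(A)}L,\qquad x_k(q)=\frac{I(A;W_k\mid W_{[1:k-1]})}L,\qquad X(q,S)=\sum_{k\in S}x_k(q).
\]
Then $0\le x_k(q)\le1$ and $X(q,[1:K])=h(q)$. The entropy of an answer is at most its length, so
\begin{equation}\label{eq:cost}
\E\sum_nh(Q_n^{[\theta]})\le PD\qquad\text{for every }\theta .
\end{equation}

\begin{lemma}\label{lem:dec}
Let $j\ge0$, and suppose $(q_1,\ldots,q_N)$ serves $\theta\subseteq[j+1:K]$. For every $n$,
\[
X(q_n,\theta)+\sum_{i\ne n}\big(h(q_i)-X(q_i,[1:j])\big)\ge P .
\]
\end{lemma}
\begin{proof}
Let $A_1,\ldots,A_N$ be the answers. They determine $W_\theta$, so
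\[
PL=I(A_1,\ldots,A_N;W_\theta\mid W_{[1:j]})\le I(A_n;W_\theta\mid W_{[1:j]})+\sum_{i\ne n}H(A_i\mid W_{[1:j]}).
\]
The $i$-th summand equals $L\big(h(q_i)-X(q_i,[1:j])\big)$. Expand the first term by the chain rule, taking $k\in\theta$ in increasing order. The term for $k$ is $I(A_n;W_k\mid W_E)=L-H(W_k\mid A_n,W_E)$ for some $E\subseteq[1:k-1]$. Enlarging $E$ to $[1:k-1]$ cannot decrease it, so it is at most $Lx_k(q_n)$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $x\in[0,1]^{K'}$ have coordinate sum $y$, and let $\Theta$ be a uniform $P$-subset of the $K'\ge P$ coordinates. For every integer $m\ge1$ and real $\tau\ge m-1$,
\[
\E\Big(\sum_{k\in\Theta}x_k-\tau\Big)_+\le\big(\min\{y,P\}-\tau\big)_+\Big(\frac{P\lceil y\rceil}{K'}\Big)^m .
\]
\end{lemma}
\begin{proof}
The left side is convex in $x$, so we may take $x$ to be a vertex of the polytope $\{x\in[0,1]^{K'}:\sum_kx_k=y\}$. A vertex has at most one non-integer coordinate, and hence has $\lceil y\rceil$ nonzero coordinates. The sum over $\Theta$ is at most $\min\{y,P\}$, and it exceeds $\tau$ only if $\Theta$ contains $m$ nonzero coordinates. There are at most $\lceil y\rceil^m$ such $m$-sets, and each lies in $\Theta$ with probability at most $(P/K')^m$.
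\end{proof}

\subsection{A Converse for Every $N$}\label{sec:conv}
Suppose $(q_1,\ldots,q_N)$ serves $\theta$. Then
\begin{equation}\label{eq:trunc}
P-\frac{N-1}N\sum_nh(q_n)\le\frac1N\sum_nX(q_n,\theta)\,\one\{h(q_n)\le2P\}.
\end{equation}
Indeed, if all $h(q_n)\le2P$, this is Lemma~\ref{lem:dec} with $j=0$, averaged over $n$. Otherwise the left side is negative.

Let $\Theta$ be a uniform demand, with queries $Q_1,\ldots,Q_N$. By \eqref{eq:sigma} and \eqref{eq:cost}, the left side of \eqref{eq:trunc} has expectation at least $\sigma$. Hence some server $n$ has $\E[X(Q_n,\Theta)\one\{h(Q_n)\le2P\}]\ge\sigma>0$. The set $\Qc'=\{q\in\Qc_n:h(q)\le2P\}$ is therefore nonempty, and
\begin{equation}\label{eq:balance}
\E\big[(X(Q_n,\Theta)-\sigma)_+\one\{Q_n\in\Qc'\}\big]\ge\E\big[(\sigma-X(Q_n,\Theta))_+\one\{Q_n\in\Qc'\}\big].
\end{equation}

Fix $q\in\Qc'$ and average uniformly over $\theta$. By Lemma~\ref{lem:tail} with $m=s$, the average of $(X(q,\theta)-\sigma)_+$ is at most $P(2P^2/K)^s$. The average of $(\sigma-X(q,\theta))_+$ is at least $\sigma-Ph(q)/K\ge\sigma-2P^2/K$. Apply the upper bound in \eqref{eq:dp} to the left side of \eqref{eq:balance} and the lower bound to the right side. Dividing by $\sum_{q\in\Qc'}p_n(q)>0$ gives
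\begin{equation}
e^\epsilon\ge\frac1P\Big(\sigma-\frac{2P^2}K\Big)\Big(\frac K{2P^2}\Big)^s .
\end{equation}
This proves the theorem for $N\ge3$, and also for $N=2$ with $v=1$.

\subsection{The Converse for $N=2$}
Let $N=2$ and $v\ge2$, so that $s<v$ and $\mu<v$. Put
\[
t=2\sigma\in[v-1,v),\qquad\kappa=\lfloor K/2\rfloor,\qquad T=\kappa e^{-\epsilon/v}.
\]
We may assume $e^\epsilon\le K^\mu$, since otherwise there is nothing to prove. For $K$ larger than a constant, we then have $T\ge4P$ and $4P^2/\kappa\le t/8$.

Take disjoint sets $\Kc_1,\Kc_2$ of $\kappa$ message indices each. Let $\Pb_i$ and $\E_i$ refer to running the code on a uniform demand $\Theta\subseteq\Kc_i$. Write $X_n=X(Q_n,\Theta)$, and define the \emph{saving}
\[
G=2P-h(Q_1)-h(Q_2).
\]
Name the two sets so that $g:=\E_1(G-t)_+\ge\E_2(G-t)_+$. Since $G$ does not depend on the order of the messages, we may renumber them so that $\Kc_1=[1:\kappa]$, and take the profiles in this order. By \eqref{eq:cost}, $\E_iG\ge2P-PD=t$, so
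\begin{equation}\label{eq:loss}
\E_i(t-G)_+\le g,\qquad i=1,2 .
\end{equation}
Lemma~\ref{lem:dec} with $j=0$ gives, for $n=1,2$,
\begin{equation}\label{eq:basic}
h(Q_{3-n})\ge P-X_n,\qquad G\le P-h(Q_n)+X_n,\qquad G\le X_1+X_2 .
\end{equation}
If $h(q)\le4P$, then $X(q,\theta)$ averages at most $4P^2/\kappa\le t/8$ over $\theta\subseteq\Kc_i$. Markov's inequality gives
\begin{equation}\label{eq:half}
h(q)\le4P\ \Longrightarrow\ X(q,\theta)\le t/4\text{ for at least half of the demands }\theta\subseteq\Kc_i,\quad i=1,2 .
\end{equation}

\emph{Step 1: saving more than $t$ requires answers that have little entropy given $W_{\Kc_1}$.} Define
\[
\tau(q)=\max\{\sigma,\ h(q)-P+t\},\qquad\omega(q)=\big(P-t-h(q)+X(q,\Kc_1)\big)_+ ,
\]
so that $(X(q,\Kc_1)-\tau(q))_+\le\omega(q)$. For the server $n$ with the larger $X_n$, \eqref{eq:basic} gives both $G-t\le2(X_n-\sigma)$ and $G-t\le X_n-(h(Q_n)-P+t)$. Thus
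\[
(G-t)_+\le2\sum_{n=1}^2(X_n-\tau(Q_n))_+ .
\]
After exchanging the servers if necessary, $g\le4\,\E_1(X_1-\tau(Q_1))_+$. Queries with $h(q)>2P$ contribute nothing here, because for them $\tau(q)>P$. To the other queries apply \eqref{eq:dp}, and then Lemma~\ref{lem:tail} on $\Kc_1$ with $m=s$ and $\tau=\tau(q)\ge s-1$. This yields
\begin{equation}\label{eq:step1}
g\le4e^\epsilon\Big(\frac{2P^2}\kappa\Big)^sZ,\qquad Z:=\sum_{q\in\Qc_1:\,h(q)\le2P}p_1(q)\,\omega(q).
\end{equation}

\emph{Step 2: for demands in $\Kc_2$, server 2 must make up for these answers.} Call $q\in\Qc_2$ \emph{long} if $h(q)\ge P-t/4$. Under $\Pb_2$, Lemma~\ref{lem:dec} with $j=\kappa$ and $n=2$ gives $(X_2-t)_+\ge\omega(Q_1)$. By \eqref{eq:basic}, $Q_2$ is long whenever $X_1\le t/4$. Using \eqref{eq:dp} and \eqref{eq:half},
\begin{equation}\label{eq:step2}
\Lambda:=\E_2\big[(X_2-t)_+\one\{Q_2\text{ is long}\}\big]\ge\E_2\big[\omega(Q_1)\one\{X_1\le t/4\}\big]\ge Z/2 .
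\end{equation}

\emph{Step 3: long queries are costly for demands in $\Kc_1$.} Let $q$ be long. If $h(q)\le4P$, then by \eqref{eq:basic} and \eqref{eq:half}, for at least half of the demands in $\Kc_1$ the event $Q_2=q$ forces $G\le t/2$. If $h(q)>4P$, then under every demand this event forces
\begin{equation}\label{eq:big}
t-G\ge h(q)-2P\ge h(q)/2 .
\end{equation}
In either case, by \eqref{eq:dp} and $t<P$, the event contributes at least $p_2(q)\lceil h(q)\rceil\,t/(16P)$ to $\E_1(t-G)_+$. So \eqref{eq:loss} gives
\begin{equation}\label{eq:step3}
\sum_{q\text{ long}}p_2(q)\lceil h(q)\rceil\le\frac{16P}t\,g .
\end{equation}

This also shows that $g>0$. Since $\E_1G>0$, some $q_1\in\Qc_1$ has $h(q_1)\le2P$. By \eqref{eq:half}, $X(q_1,\theta)\le t/4$ for some $\theta$. By \eqref{eq:dp}, some pair $(q_1,q_2)$ serves this $\theta$, and $q_2$ is long by \eqref{eq:basic}. The left side of \eqref{eq:step3} is therefore positive.

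\emph{Step 4: an upper bound on $\Lambda$.} Split $\Lambda$ according to whether $h(Q_2)>T$. By \eqref{eq:loss} and \eqref{eq:big}, $\Pb_2(h(Q_2)>T)\le2g/T$. Since $X_2\le P$, this part is at most $2Pg/T$. For the other part, apply \eqref{eq:dp}, and then Lemma~\ref{lem:tail} on $\Kc_2$ with $m=v$ and $\tau=t$. That part is at most
\[
e^\epsilon\sum_{q\text{ long},\ h(q)\le T}p_2(q)\,P\Big(\frac{P\lceil h(q)\rceil}\kappa\Big)^v
\le P^{v+1}\,\frac{e^\epsilon}{\kappa^v}\,(2T)^{v-1}\,\frac{16P}t\,g ,
\]
where we used $\lceil h(q)\rceil\le2T$ and \eqref{eq:step3}. As $e^\epsilon/\kappa^v=T^{-v}$, the two parts together give $\Lambda\le Cg/T$ for a constant $C$.

Combining this with \eqref{eq:step1} and \eqref{eq:step2},
\[
g\le8C\,e^\epsilon\Big(\frac{2P^2}\kappa\Big)^s\,\frac{e^{\epsilon/v}}\kappa\,g .
\]
Cancelling $g>0$ gives $\frac{v+1}v\,\epsilon\ge(s+1)\log K-O(1)$. This completes the proof of Theorem~\ref{thm:order}. \qed

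\section{Proof of Theorem \ref{thm:exact}}
\subsection{The Lower Bound}
We condition on $P$ messages at a time, as in the perfect-privacy converses of \cite{SJ,BU}. The bound of \cite{Samy2} pays a factor $e^\epsilon$ on a whole conditional entropy at each step. Here the factor is paid only on an increment of that entropy.

For a query $q$ with answer $A$ and a set $U\subseteq[1:K]$, let
\[
\eta(q,U)=\frac{H(A\mid W_{[1:K]\setminus U})}{PL},\qquad\Phi(\theta,U)=\sum_n\E\,\eta(Q_n^{[\theta]},U).
\]
Both are nondecreasing in $U$, and $\Phi$ never exceeds the download cost. Suppose $(q_1,\ldots,q_N)$ serves $\theta$ and $U\cap\theta=\emptyset$. Write $\mathbf A$ for the tuple of answers. Since $\mathbf A$ determines $W_\theta$, for every $n$ we have
\[
\sum_i\eta(q_i,U\cup\theta)\ge\frac{H(\mathbf A\mid W_{[1:K]\setminus(U\cup\theta)})}{PL}=1+\frac{H(\mathbf A\mid W_{[1:K]\setminus U})}{PL}\ge1+\eta(q_n,U).
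\]
Averaging over $n$ and over the queries gives
\begin{equation}\label{eq:rec1}
\Phi(\theta,U\cup\theta)\ge1+\Phi(\theta,U)/N .
\end{equation}
The difference $\eta(q,U\cup\theta)-\eta(q,U)$ is nonnegative for each $q$. Privacy therefore gives, for any demand $\theta'$,
\begin{equation}\label{eq:rec2}
\Phi(\theta,U\cup\theta)-\Phi(\theta,U)\le e^\epsilon\big(\Phi(\theta',U\cup\theta)-\Phi(\theta',U)\big).
\end{equation}

Let $r=\lfloor K/P\rfloor$. For $j\in[1:r]$, let $\beta_j$ be the average of $\Phi(\theta,U)$ over all pairs with $|U|=jP$ and $\theta\subseteq U$. For $j<r$, let $\gamma_j$ be its average over all pairs with $|U|=jP$ and $\theta\cap U=\emptyset$. Taking $U=\emptyset$ in \eqref{eq:rec1} gives $\beta_1\ge1$. For $1\le j<r$, average \eqref{eq:rec1} and \eqref{eq:rec2} over all triples with $|U|=jP$, $\theta'\subseteq U$, and $\theta\cap U=\emptyset$:
\[
\gamma_j\le N(\beta_{j+1}-1),\qquad\beta_{j+1}-\gamma_j\le e^\epsilon(\beta_{j+1}-\beta_j).
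\]
Adding these gives $(e^\epsilon+N-1)\beta_{j+1}\ge N+e^\epsilon\beta_j$, that is,
\[
\frac N{N-1}-\beta_{j+1}\le\rho\Big(\frac N{N-1}-\beta_j\Big).
\]
Hence the cost is at least $\beta_r\ge(N-\rho^{r-1})/(N-1)=D_r(\epsilon)$, which proves (a).

\subsection{The Code and Its Probability Allocation}
The layout of the code, a common interference term plus cyclically shifted subsets of the demand, follows \cite{WHS1,WHS2}. The geometric weights extend those of \cite{Zhao}. Write $N-1=aP+b$ with $a\ge1$, and set
\[
z=\big(1+(N-1)e^{-\epsilon}\big)^{1/P}-1 .
\]
Then $e^\epsilon\sum_{\emptyset\ne J\subseteq\theta}z^{|J|}=N-1$, and \eqref{eq:cond} says that $e^\epsilon z^P\ge b$.

Let $\mathbb F$ be a finite field with at least three elements, and let $W_k\in\mathbb F^L$ with $L=N-1\ge P$. A query is a list of $P\times L$ matrices $(M_k)_{k\in[1:K]}$, each either zero or of rank $P$. Its \emph{support} is $\{k:M_k\ne0\}$. The answer is $\sum_kM_kW_k$, and nothing is returned if the support is empty. The user assigns the roles $0,\ldots,N-1$ to the servers uniformly at random and makes the following choices independently.

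\emph{Interference.} Put each $k\notin\theta$ into a set $R$ independently with probability $z/(1+z)$. For each $k\in R$, draw a uniform rank-$P$ matrix $M_k$ and use it in all $N$ queries. The other undesired messages get the zero matrix.

\emph{Desired supports.} Draw a nonempty $J\subseteq\theta$ with probability
\[
\nu(J)=\frac{e^\epsilon z^{|J|}-b\,\one\{J=\theta\}}{aP}.
\]
These numbers are nonnegative and sum to one. Identify $\theta$ with $\mathbb Z_P$, and assign a set $J_i$ to each role $i$ as follows. Role $0$ gets $\emptyset$. For each $c\in\mathbb Z_P$, exactly $a$ roles get $J+c$. The remaining $b$ roles get $\theta$. Since $\nu$ is shift invariant,
\begin{equation}\label{eq:J}
\sum_{i=1}^{N-1}\Pb(J_i=J')=e^\epsilon z^{|J'|}\qquad\text{for }\emptyset\ne J'\subseteq\theta .
\end{equation}

\emph{Desired coefficients.} Fix $P\times L$ matrices $V_{i,k}$, for $i\in[1:N-1]$ and $k\in\theta$, that have rank $P$ if $k\in J_i$ and are zero otherwise, such that the $PL\times PL$ block matrix $V=(V_{i,k})$ is invertible. Draw independent uniform invertible $L\times L$ matrices $\Gamma_k$ for $k\in\theta$. For $k\in\theta$, role $i\ge1$ gets $M_k=V_{i,k}\Gamma_k$, and role $0$ gets $M_k=0$.

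To see that $V$ exists, treat the entries of the permitted blocks as indeterminates, and fix $j_0\in J$. Match all $P$ rows of a role with set $J+c$ to columns of message $j_0+c$. Match the $P$ rows of each of the remaining $b$ roles to the $P$ messages, one row per message. Each message receives $aP+b=L$ rows, so the permitted entries contain a perfect matching, and $\det V$ is a nonzero polynomial. Multiply it by the leading $P\times P$ minors of all permitted blocks. The product is nonzero and has degree at most $2<|\mathbb F|$ in each variable, so it is nonzero at some point over $\mathbb F$.

\emph{Decoding and cost.} Subtracting the answer of role $0$ from the others leaves $V(\Gamma_kW_k)_{k\in\theta}$, which determines $W_\theta$. Every role returns $P$ symbols, except that role $0$ is silent when $R=\emptyset$. Since $\Pb(R=\emptyset)=(1+z)^{-(K-P)}=\rho^{K/P-1}$, the cost is $D_{K/P}(\epsilon)$.

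\emph{Privacy.} By the law of $R$ and \eqref{eq:J}, a given server sees the support $S$ with probability
\[
\frac{z^{|S|}}{N(1+z)^{K-P}}\times\begin{cases}1,&S\cap\theta=\emptyset,\\e^\epsilon,&S\cap\theta\ne\emptyset.\end{cases}
\]
Right multiplication by invertible matrices acts transitively on the $P\times L$ matrices of rank $P$. Hence, given the support, the nonzero matrices in one query are independent and uniform among those of rank $P$, whatever $\theta$ is. The code is therefore $\epsilon$-private. Together with (a), this proves (b).

For (c), we have $b=0$, so \eqref{eq:cond} always holds. For $r>1$, the inequality $D_r(\epsilon)\le D$ is equivalent to
\[
e^\epsilon\ge\frac{N-1}{(1-\alpha)^{-1/(r-1)}-1}=\frac{(N-1)\,r}{-\log(1-\alpha)}\,\big(1+O(1/r)\big).
\]
Use $r=\lfloor K/P\rfloor$ with (a), and $r=K/P$ with (b). \qed

\section{Conclusion}
For fixed $N\ge2$, $P\ge1$, and $1<D<N/(N-1)$, the least leakage ratio exponent of single-round zero-error codes is $\mu\log K+O(1)$, with $\mu$ given in Theorem~\ref{thm:order}. When $P\mid N-1$ we also identified the additive constant, and when in addition $P\mid K$ we found the whole tradeoff. The additive constant for other $N$ and $P$ is not determined here, and colluding servers are not covered.

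\end{document}
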